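\documentclass[letterpaper,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\T}{\intercal}
\newcommand{\clG}{\mathcal{G}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\Xn}{\mathbf{X}^n}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Var}{\mathrm{Var}}

\title{Bayesian causal discovery:\\
A short proof of the concentration dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For linear Gaussian structural equations with equal noise variances,
Lungu, Shaska, Kontoyiannis and Mitra showed that the posterior
probability of the true directed acyclic graph (DAG) tends to~1
exponentially fast in the sample size $n$ when that graph is maximal,
and no faster than $1/\sqrt{n}$ when it is not. We give a short,
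self-contained proof. Once the Gaussian prior is absorbed into the
sample covariance matrix, the posterior odds of each DAG depend on the
data only through two fixed smooth functions of that matrix. Both
almost sure rates then follow from Taylor's theorem and one use of the
law of the iterated logarithm. The same argument proves consistency,
shows that the rate $1/\sqrt{n}$ is attained up to a power of $\log n$,
and identifies the best constant in the lower bound.
\end{abstract}

\section{Introduction}

Causal discovery asks which directed acyclic graph (DAG) generated a
given set of observations~\cite{pearl}. A Bayesian answer is a posterior
distribution over DAGs~\cite{friedman}, and a basic question is how
quickly this distribution settles on the true graph. For linear
structural equations with equal noise variances, the graph is
identifiable~\cite{peters,loh,ghoshal,chen}. Posterior consistency for
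Gaussian DAG models is known under several families of
priors~\cite{cao,chang}.

This note concerns the rates found by Lungu, Shaska, Kontoyiannis and
Mitra~\cite{LSKM} for independent Gaussian priors on the edge weights.
Call a DAG {\em maximal} if no other DAG on the same nodes contains it.
Their main result is a dichotomy. Almost surely, the posterior mass
outside the true DAG $S^*$ decays exponentially, with an explicit
exponent, if $S^*$ is maximal, and it decays no faster than $1/\sqrt{n}$
otherwise. Their proof expands the posterior means and covariances of
the weights using Neumann series, and it handles an extra edge through a
separate block-inversion computation. Identifiability, and consistency
in the non-maximal case, are quoted from the literature.

We know of no other proof of this result. The closest later work is by
Chaudhuri, Ni and Bhattacharya~\cite{chaudhuri}, who use $g$-priors and
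allow non-Gaussian noise of unknown variance. They obtain upper bounds
in probability in both regimes, using Vuong's limit
theorem~\cite{vuong} for graphs with extra edges. Two-node models with
unequal variances and interventions are treated by Laplace's method
in~\cite{LDWK}.

The contributions of this note are as follows.

{\bf (i)}
We derive both halves of the dichotomy
(Theorems~\ref{thm:max} and~\ref{thm:nonmax}) from one exact formula for
the posterior and three short deterministic lemmas. Identifiability and
consistency are proved along the way. The only limit theorem needed is
the scalar law of the iterated logarithm (LIL).

{\bf (ii)}
The companion result of~\cite{LSKM} for binary weights
(Theorem~\ref{thm:binary}) follows in a few lines.

{\bf (iii)}
For non-maximal $S^*$, we add an almost sure upper bound
$(\log n)^{O(1)}/\sqrt{n}$, and we find the best constant in the lower
bound (Proposition~\ref{prop:sharp}).

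One point of normalization needs care. The prior on DAGs is described
in~\cite{LSKM} as uniform, but the posterior formula analyzed there
omits a factor of $1/\sigma_w$ per edge, where $\sigma_w^2$ is the prior
variance of a weight. We treat both versions together. For the posterior
analyzed in~\cite{LSKM}, we obtain the theorems exactly as stated there.
For the uniform prior, the only change is that the constant~1 in front
of $1/\sqrt{n}$ becomes $1/\sigma_w$. Section~\ref{sec:constant} shows
that some such change is necessary.

The idea of the proof is this. The exponent in the posterior odds of $S$
against $S^*$ is $-n\Delta_S(\Gamma_n)$, where $\Gamma_n$ is a
regularized sample covariance and $\Delta_S$ is a smooth function that
does not depend on~$n$. If $S$ misses a true edge, then $\Delta_S$ is
positive at the true covariance. If $S$ contains $S^*$, then $\Delta_S$
attains its {\em maximum}, zero, at the true covariance. The sign of
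$\Delta_S$ then gives the $1/\sqrt{n}$ lower bound, and its vanishing
gradient gives consistency. No derivative has to be computed and no
matrix inverse has to be expanded.

The ingredients have a long history. Schwarz~\cite{schwarz} and
Haughton~\cite{haughton} expand the marginal likelihood as a function of
the mean sufficient statistic. Here their expansion becomes an identity,
because a conjugate prior acts as additional data~\cite{diaconis}. The
use of the LIL against overfitting goes back to Hannan and
Quinn~\cite{hannan}; see also~\cite{nishii}. The contrast between
exponential and polynomial rates for Bayes factors of nested models is
discussed in~\cite{johnson,consonni}.

\section{The setting}
\label{sec:setting}

\subsection{The model and the prior}

Fix $d\geq2$ and let $\clG_d$ be the set of DAGs on $\{1,\ldots,d\}$,
viewed as binary matrices with $S_{jk}=1$ when $k\to j$ is an edge.
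Write $|S|$ for the number of edges of $S$, $\pa(j,S)$ for the set of
parents of $j$, and $V_S$ for the linear space of real matrices that
vanish wherever $S$ does. Each $A\in V_S$ is nilpotent with zero
diagonal, so $\det(I-A)=1$. Let $P_A$ be the law of the solution
$X=(X(1),\ldots,X(d))^\T$ of
\[
X=AX+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I),
\]
where $\sigma^2>0$ is known.

The observations $\Xn=(X_1,\ldots,X_n)$ are i.i.d.\ copies of
$X\sim P_{A^*}$, and $S^*\in\clG_d$ is the support of $A^*$. Thus no
edge of $S^*$ has weight zero, which is all that we need from the causal
minimality assumption of~\cite{LSKM}. We number the nodes in a causal
order, so that {\em $A^*$ is strictly lower triangular}.

Under the prior, $\pi(S)\propto\lambda^{|S|}$ for a fixed $\lambda>0$
and, given $S$, the $|S|$ free entries of $A\in V_S$ are independent
$N(0,\sigma_w^2)$. Put
\[
\kappa:=\lambda/\sigma_w.
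\]
The uniform prior has $\kappa=1/\sigma_w$. The posterior
in~\cite[Eqs.~(7)--(8)]{LSKM} is the case $\lambda=\sigma_w$, that is,
$\kappa=1$.

Throughout, $\|\cdot\|$ is the Frobenius norm and $e_1,\ldots,e_d$ is
the standard basis. Constants implied in almost sure (a.s.) statements
may depend on the sample path.

\subsection{The posterior}

For a symmetric matrix $G$, consider the least-squares loss
(cf.~\cite{loh}),
\[
L(A,G):=\tfrac12\tr\big[(I-A)G(I-A)^\T\big],
\]
which is linear in $G$. Since $\det(I-A)=1$, the density of $P_A$ at $x$
is $(2\pi\sigma^2)^{-d/2}\exp\{-L(A,xx^\T/\sigma^2)\}$. Let
\[
\Gamma:=\sigma^{-2}\,\mathbb{E}[XX^\T]=(I-A^*)^{-1}(I-A^*)^{-\T}.
\]
Taking the expectation of the log-likelihood ratio gives the relative
entropy,
\begin{align}
D(P_{A^*}\|P_A)&=L(A,\Gamma)-L(A^*,\Gamma)\nonumber\\
&=\tfrac12\big[\|(I-A)(I-A^*)^{-1}\|^2-d\big].
\label{eq:KL}
\end{align}

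Next, define
\[
\hat\Gamma_n:=\frac{1}{n\sigma^2}\sum_{i=1}^nX_iX_i^\T,
\qquad
\Gamma_n:=\hat\Gamma_n+\frac{1}{n\sigma_w^2}I.
\]
The likelihood is proportional to $e^{-nL(A,\hat\Gamma_n)}$. Since $A$
has zero diagonal, $\|A\|^2/2=L(A,I)-d/2$, so the Gaussian prior simply
turns $\hat\Gamma_n$ into the positive definite matrix $\Gamma_n$:
\begin{equation}
\pi(S|\Xn)\propto\Big(\frac{\kappa}{\sqrt{2\pi}}\Big)^{|S|}
\int_{V_S}e^{-nL(A,\Gamma_n)}\,dA.
\label{eq:integral}
\end{equation}

This integral is Gaussian. Let $G$ be positive definite, let
$P=\pa(j,S)$, and let $w$ be the vector of free entries in row $j$
of~$A$. That row contributes to $2L(A,G)$ the amount
\begin{align*}
&G_{jj}-2w^\T G_{Pj}+w^\T G_{PP}w\\
&\qquad=G_{j|P}+(w-\hat w)^\T G_{PP}(w-\hat w),
\end{align*}
where $\hat w:=G_{PP}^{-1}G_{Pj}$ and
$G_{j|P}:=G_{jj}-G_{jP}G_{PP}^{-1}G_{Pj}$. (If $P$ is empty, read
$G_{j|P}=G_{jj}$ and $\det G_{PP}=1$.) Hence the functions
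\begin{align*}
R_S(G)&:=\min_{A\in V_S}L(A,G)=\frac12\sum_{j=1}^dG_{j|\pa(j,S)},\\
h_S(G)&:=\prod_{j=1}^d\big(\det G_{\pa(j,S),\pa(j,S)}\big)^{-1/2}
\end{align*}
are smooth on the open cone of positive definite matrices, and the
integral in~\eqref{eq:integral} equals
$(2\pi/n)^{|S|/2}h_S(\Gamma_n)e^{-nR_S(\Gamma_n)}$.

Put $\Delta_S:=R_S-R_{S^*}$ and $c_S:=h_S/h_{S^*}>0$. For every $n$, the
posterior odds $\rho_n(S):=\pi(S|\Xn)/\pi(S^*|\Xn)$ are then exactly
\begin{equation}
\rho_n(S)=\Big(\frac{\kappa}{\sqrt n}\Big)^{|S|-|S^*|}
c_S(\Gamma_n)\,e^{-n\Delta_S(\Gamma_n)}.
\label{eq:odds}
\end{equation}
They determine the quantity of interest through
\begin{equation}
1-\pi(S^*|\Xn)=\frac{r_n}{1+r_n},
\qquad r_n:=\sum_{S\neq S^*}\rho_n(S).
\label{eq:total}
\end{equation}

Finally, the LIL~\cite{hartman} implies that a sum of $n$ i.i.d.\ real
random variables with mean zero and finite variance is a.s.\
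$O(\sqrt{n\log\log n})$. Apply it to each entry of
$n(\hat\Gamma_n-\Gamma)$. Since $\Gamma_n-\hat\Gamma_n=O(1/n)$, we get
\begin{equation}
\delta_n:=\|\Gamma_n-\Gamma\|
=O\Big(\sqrt{\tfrac{\log\log n}{n}}\Big)\quad\mbox{a.s.},
\label{eq:LIL}
\end{equation}
and the same bound holds for $\|\hat\Gamma_n-\Gamma\|$.

\section{Posterior concentration: Binary case}
\label{sec:binary}

In this section only, all weights are known to equal~1. Thus $A^*=S^*$,
and under the uniform prior on $\clG_d$ we have
$\pi(S|\Xn)\propto e^{-nL(S,\hat\Gamma_n)}$. The following
is~\cite[Theorem~1]{LSKM}.

\begin{theorem}
\label{thm:binary}
In the binary model, for every $S^*\in\clG_d$,
\[
\pi(S^*|\Xn)=1-\exp\Big\{-\frac n2+O(\sqrt{n\log\log n})\Big\}
\quad\mbox{a.s.}
\]
\end{theorem}

The proof uses the identifiability theorem of Peters and
B\"uhlmann~\cite{peters}. We state it for general weights, as it is
needed again in the next section. A direct proof is in
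Appendix~\ref{app:ident}.

\begin{lemma}
\label{lem:ident}
Let $S\in\clG_d$ and $A\in V_S$. If $A\neq A^*$, then
$D(P_{A^*}\|P_A)>0$.
\end{lemma}

\noindent
{\sc Proof of Theorem~\ref{thm:binary}.}
By~\eqref{eq:KL}, \eqref{eq:LIL} and the linearity of $L$ in $G$, the
odds satisfy
\[
\log\rho_n(S)=-nD(P_{S^*}\|P_S)+O(\sqrt{n\log\log n})\quad\mbox{a.s.}
\]
In view of~\eqref{eq:total}, it remains to show that the least
divergence over $S\neq S^*$ is $1/2$. Here we follow the integrality
argument of~\cite{LSKM}. The matrix $(I-S^*)^{-1}=\sum_{m<d}(S^*)^m$ has
integer entries, so $2D(P_{S^*}\|P_S)$ is an integer by~\eqref{eq:KL},
and it is positive by Lemma~\ref{lem:ident}. To attain the value~1, add
or delete the edge $1\to2$, giving the DAG $S=S^*\pm e_2e_1^\T$. The
first row of $(I-S^*)^{-1}$ is $e_1^\T$, so
$(I-S)(I-S^*)^{-1}=I\mp e_2e_1^\T$, which has squared norm $d+1$.
\qed

\section{Posterior concentration: General case}
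\label{sec:general}

We return to Gaussian weights and to formula~\eqref{eq:odds}. Let
\[
D_S:=\min_{A\in V_S}D(P_{A^*}\|P_A).
\]
By~\eqref{eq:KL}, the minimizer is the matrix whose rows hold the
population regression coefficients $\Gamma_{PP}^{-1}\Gamma_{Pj}$, with
$P=\pa(j,S)$. It is denoted $m(S,\mu_\infty(S))$ in~\cite{LSKM}, so the
exponent $D(A^*)$ below is the same as the one there.

Two deterministic lemmas, proved in Appendix~\ref{app:lemmas}, describe
the two functions in~\eqref{eq:odds}. The first concerns the exponent.

\begin{lemma}
\label{lem:taylor}
Let $S\in\clG_d$. As $G\to\Gamma$:

{\rm (a)} If $S\not\supseteq S^*$, then $D_S>0$ and
\[
\Delta_S(G)=D_S+O(\|G-\Gamma\|).
\]

{\rm (b)} If $S\supseteq S^*$, then
\[
0\leq-\Delta_S(G)=O(\|G-\Gamma\|^2).
\]
\end{lemma}

The second concerns the prefactor. Let $\clE$ be the set of DAGs
obtained by adding one edge to $S^*$, and put
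\[
C(A^*):=\sum_{S\in\clE}c_S(\Gamma).
\]

\begin{lemma}
\label{lem:edge}
If $S\in\clE$ is obtained by adding $k\to j$, then
\[
c_S(\Gamma)=\sigma\,
\Var\big(X(k)\,\big|\,X(l),\,l\in\pa(j,S^*)\big)^{-1/2}.
\]
If $S^*$ is not maximal, then $C(A^*)\geq1$.
\end{lemma}

By~\eqref{eq:LIL}, $c_S(\Gamma_n)\to c_S(\Gamma)>0$ a.s. So
substituting Lemma~\ref{lem:taylor}(a) and~\eqref{eq:LIL}
into~\eqref{eq:odds} shows that, for $S\not\supseteq S^*$,
\begin{equation}
\log\rho_n(S)=-nD_S+O(\sqrt{n\log\log n})\quad\mbox{a.s.}
\label{eq:under}
\end{equation}
The next two theorems contain~\cite[Theorems~2 and~3]{LSKM}.

\begin{theorem}[Maximal models]
\label{thm:max}
If $S^*$ is maximal, then $D(A^*):=\min_{S\neq S^*}D_S$ is positive and,
almost surely,
\[
\pi(S^*|\Xn)=1-\exp\big\{-nD(A^*)+O(\sqrt{n\log\log n})\big\}.
\]
\end{theorem}

\noindent
{\sc Proof.}
No DAG $S\neq S^*$ contains $S^*$. Hence $D(A^*)>0$ by
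Lemma~\ref{lem:taylor}(a), and~\eqref{eq:under} applies to each of the
finitely many terms of $r_n$. Therefore
$\log r_n=-nD(A^*)+O(\sqrt{n\log\log n})$ a.s. In particular $r_n\to0$,
and~\eqref{eq:total} gives the result.
\qed

\begin{theorem}[Non-maximal models]
\label{thm:nonmax}
If $S^*$ is not maximal, then, almost surely,
\[
\frac{\kappa\,C(A^*)+o(1)}{\sqrt n}
\leq1-\pi(S^*|\Xn)\leq\frac{(\log n)^{O(1)}}{\sqrt n}.
\]
In particular, almost surely, $\pi(S^*|\Xn)\to1$ and
\begin{equation}
1-\pi(S^*|\Xn)\geq(1+o(1))\frac{\kappa}{\sqrt n}.
\label{eq:lower}
\end{equation}
\end{theorem}

\noindent
{\sc Proof.}
Work on the event where~\eqref{eq:LIL} holds. By~\eqref{eq:under}, the
DAGs that do not contain $S^*$ contribute $o(1)$ to $\sqrt n\,r_n$. By
Lemma~\ref{lem:taylor}(b), there is a constant $K$ such that, for all
large $n$ and all $S\supsetneq S^*$, the exponential factor
in~\eqref{eq:odds} lies between $1$ and $e^{Kn\delta_n^2}$. The rest
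of~\eqref{eq:odds}, multiplied by $\sqrt n$, tends to
$\kappa\,c_S(\Gamma)$ if $S$ has one extra edge, and to $0$ if it has
more. Summing over $S$, with $C=C(A^*)$,
\begin{equation}
\kappa C+o(1)\leq\sqrt n\,r_n\leq(\kappa C+o(1))\,e^{Kn\delta_n^2}.
\label{eq:sandwich}
\end{equation}
By~\eqref{eq:LIL}, $e^{Kn\delta_n^2}=(\log n)^{O(1)}$. Thus $r_n\to0$,
and~\eqref{eq:total} gives $1-\pi(S^*|\Xn)=(1+o(1))r_n$. This proves the
two bounds, and~\eqref{eq:lower} follows because $C\geq1$ by
Lemma~\ref{lem:edge}.
\qed

\section{The best constant}
\label{sec:constant}

This section is not needed for the theorems above. It shows that the
lower bound in Theorem~\ref{thm:nonmax} cannot be improved, which also
settles the effect of the normalization of the prior.

\begin{proposition}
\label{prop:sharp}
If $S^*$ is not maximal, then
\[
\liminf_{n\to\infty}\sqrt n\,\big(1-\pi(S^*|\Xn)\big)=\kappa\,C(A^*)
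\quad\mbox{a.s.}
\]
\end{proposition}

\noindent
{\sc Proof.}
By~\eqref{eq:sandwich}, it suffices to show that
$\xi:=\liminf_n\sqrt n\,\delta_n$ is a.s.\ zero. By the central limit
theorem, $\sqrt n(\Gamma_n-\Gamma)$ converges in law to a centered
Gaussian matrix $Z$. Hence, for every $t>0$,
\[
\Pr(\xi\leq t)\geq\limsup_n\Pr(\sqrt n\,\delta_n<t)
\geq\Pr(\|Z\|<t)>0.
\]
Changing finitely many observations does not change $\xi$, so
Kolmogorov's zero--one law gives $\Pr(\xi\leq t)=1$ for every $t>0$.
\qed

\smallskip

Therefore the inequality $1-\pi(S^*|\Xn)\geq(1+o(1))/\sqrt n$
of~\cite[Theorem~3]{LSKM} holds if and only if $\kappa\,C(A^*)\geq1$.
For the posterior analyzed there, $\kappa=1$ and it always holds. For
the uniform prior it holds exactly when $\sigma_w\leq C(A^*)$, and in
particular whenever $\sigma_w\leq1$. It fails, for example, when $d=2$,
$A^*=0$ and $\sigma_w>2$, since then $C(A^*)=2$.

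As an illustration, take $\kappa=1$ and the non-maximal model simulated
in~\cite[Section~VI-B]{LSKM}, which has three nodes and the single edge
$1\to3$ of weight $5/4$. The edges $1\to2$, $2\to1$ and $2\to3$ each
have $c_S(\Gamma)=1$, while $3\to2$ has $c_S(\Gamma)=4/\sqrt{41}<1$. So
a single extra edge need not give the constant~1 unless it is chosen
suitably, as in the proof of Lemma~\ref{lem:edge}. (The factor
$c_S(\Gamma)$ is dropped in the proof of~\cite[Lemma~5]{LSKM}.) Here
$C(A^*)\approx3.62$. By Theorem~\ref{thm:nonmax}, the statistic
$-2\log(1-\pi(S^*|\Xn))/\log n$ plotted in~\cite{LSKM} tends to~1, but
it is at most $1-(2\log C(A^*)+o(1))/\log n$. Ignoring the $o(1)$ term,
this is about $0.84$ at $n=1.5\times10^7$, which is consistent with the
ceiling of about $0.82$ observed there.

\appendix

\subsection{Proof of Lemma~\ref{lem:ident}}
\label{app:ident}

The argument is a matrix form of the successive removal of sink nodes
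in~\cite{ghoshal,chen}.

Suppose $D(P_{A^*}\|P_A)=0$, so that $P_A=P_{A^*}$, and let
$M:=(I-A)(I-A^*)^{-1}$. Both $(I-A^*)X$ and its image $(I-A)X$ under $M$
have law $N(0,\sigma^2I)$, so $M$ is orthogonal. We show that $Me_k=e_k$
by downward induction on~$k$. Assume that $M$ fixes $e_l$ for all $l>k$,
which is vacuous for $k=d$. As $A^*$ is strictly lower triangular, $M$
then fixes $A^*e_k$, and so
\[
(I-A)e_k=M(I-A^*)e_k=Me_k-A^*e_k.
\]
Since $A_{kk}=A^*_{kk}=0$, the $k$th coordinate of $Me_k$ is~1. But
$Me_k$ is a unit vector, so $Me_k=e_k$. Hence $M=I$ and $A=A^*$.
\qed

\subsection{Proofs of Lemmas~\ref{lem:taylor} and~\ref{lem:edge}}
\label{app:lemmas}

\noindent
{\sc Proof of Lemma~\ref{lem:taylor}.}
By~\eqref{eq:KL}, $R_S(\Gamma)=L(A^*,\Gamma)+D_S$ for every $S$. Since
$D_{S^*}=0$, we have $\Delta_S(\Gamma)=D_S$.

(a) Here $A^*\notin V_S$, and the minimum defining $D_S$ is attained, so
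$D_S>0$ by Lemma~\ref{lem:ident}. The estimate holds because $\Delta_S$
is smooth.

(b) Here $V_S\supseteq V_{S^*}$, so $R_S\leq R_{S^*}$ and
$\Delta_S\leq0$ everywhere. Also $A^*\in V_S$, so
$\Delta_S(\Gamma)=D_S=0$. Thus $\Gamma$ is an interior maximum of the
smooth function $\Delta_S$. The gradient vanishes there, and Taylor's
theorem gives the estimate.
\qed

\smallskip

\noindent
{\sc Proof of Lemma~\ref{lem:edge}.}
Let $P=\pa(j,S^*)$ and $Q=P\cup\{k\}$. Only the $j$th factors of $h_S$
and $h_{S^*}$ differ, and Schur's formula gives
$\det\Gamma_{QQ}=\Gamma_{k|P}\det\Gamma_{PP}$. Hence
$c_S(\Gamma)=\Gamma_{k|P}^{-1/2}$. This is the first claim, because
$\sigma^2\Gamma_{k|P}$ is the conditional variance of $X(k)$ given
$(X(l))_{l\in P}$.

If $S^*$ is not maximal, then some pair $k<j$ is not joined by an edge.
Fix such a $j$ and take the least such $k$. Adding $k\to j$ keeps the
graph strictly lower triangular, so it gives an $S\in\clE$. By the
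choice of $k$, the set $P$ contains $1,\ldots,k-1$, and
$X(k)-\epsilon(k)$ is a function of $X(1),\ldots,X(k-1)$. The
conditional variance is therefore at most $\Var(\epsilon(k))=\sigma^2$,
and $C(A^*)\geq c_S(\Gamma)\geq1$.
\qed

\begin{thebibliography}{99}

\bibitem{cao}
X.~Cao, K.~Khare, and M.~Ghosh.
Posterior graph selection and estimation consistency for
high-dimensional Bayesian DAG models.
{\em Ann. Statist.}, 47(1):319--348, 2019.

\bibitem{chang}
H.~Chang, J.~Cai, and Q.~Zhou.
Order-based structure learning without score equivalence.
arXiv:2202.05150, 2022.

\bibitem{chaudhuri}
A.~Chaudhuri, Y.~Ni, and A.~Bhattacharya.
Consistent Bayesian causal discovery for structural equation models with
equal error variances.
arXiv:2509.15197, 2025.

\bibitem{chen}
W.~Chen, M.~Drton, and Y.~S. Wang.
On causal discovery with an equal-variance assumption.
{\em Biometrika}, 106(4):973--980, 2019.

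\bibitem{consonni}
G.~Consonni, J.~J. Forster, and L.~La~Rocca.
The whetstone and the alum block: Balanced objective Bayesian comparison
of nested models for discrete data.
{\em Statist. Sci.}, 28(3):398--423, 2013.

\bibitem{diaconis}
P.~Diaconis and D.~Ylvisaker.
Conjugate priors for exponential families.
{\em Ann. Statist.}, 7(2):269--281, 1979.

\bibitem{friedman}
N.~Friedman and D.~Koller.
Being Bayesian about network structure.
{\em Machine Learning}, 50(1):95--125, 2003.

\bibitem{ghoshal}
A.~Ghoshal and J.~Honorio.
Learning linear structural equation models in polynomial time and sample
complexity.
arXiv:1707.04673, 2017.

\bibitem{hannan}
E.~J. Hannan and B.~G. Quinn.
The determination of the order of an autoregression.
{\em J. Roy. Statist. Soc. Ser. B}, 41(2):190--195, 1979.

\bibitem{hartman}
P.~Hartman and A.~Wintner.
On the law of the iterated logarithm.
{\em Amer. J. Math.}, 63(1):169--176, 1941.

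\bibitem{haughton}
D.~M.~A. Haughton.
On the choice of a model to fit data from an exponential family.
{\em Ann. Statist.}, 16(1):342--355, 1988.

\bibitem{johnson}
V.~E. Johnson and D.~Rossell.
On the use of non-local prior densities in Bayesian hypothesis tests.
{\em J. Roy. Statist. Soc. Ser. B}, 72(2):143--170, 2010.

\bibitem{loh}
P.-L. Loh and P.~B\"uhlmann.
High-dimensional learning of linear causal networks via inverse
covariance estimation.
{\em J. Mach. Learn. Res.}, 15:3065--3105, 2014.

\bibitem{LDWK}
V.~Lungu, A.~Dhir, M.~van~der Wilk, and I.~Kontoyiannis.
The relative value of interventional and observational samples in
Bayesian causal linear Gaussian models.
arXiv:2603.26460, 2026.

\bibitem{LSKM}
V.~Lungu, J.~Shaska, I.~Kontoyiannis, and U.~Mitra.
Bayesian causal discovery: Posterior concentration and optimal detection.
arXiv:2507.16529, 2025.

\bibitem{nishii}
R.~Nishii.
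Maximum likelihood principle and model selection when the true model is
unspecified.
{\em J. Multivariate Anal.}, 27(2):392--403, 1988.

\bibitem{pearl}
J.~Pearl.
{\em Causality}.
Cambridge University Press, 2nd edition, 2009.

\bibitem{peters}
J.~Peters and P.~B\"uhlmann.
Identifiability of Gaussian structural equation models with equal error
variances.
{\em Biometrika}, 101(1):219--228, 2014.

\bibitem{schwarz}
G.~Schwarz.
Estimating the dimension of a model.
{\em Ann. Statist.}, 6(2):461--464, 1978.

\bibitem{vuong}
Q.~H. Vuong.
Likelihood ratio tests for model selection and non-nested hypotheses.
{\em Econometrica}, 57(2):307--333, 1989.

\end{thebibliography}

\end{document}
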